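\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\kwl}[1]{$#1$-\textsf{WL}}
\newcommand{\fkwl}[1]{$#1$-\textsf{FWL}}
\newcommand{\LN}{\mathsf{LN}}
\newcommand{\FFN}{\mathsf{FFN}}
\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}
\renewcommand{\vec}[1]{\bm{#1}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Expressivity of Edge Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Edge Transformer has exactly the expressive power of the $3$-dimensional Weisfeiler--Leman algorithm (\kwl{3}), as shown by M\"uller, Kusuma, Bonet, and Morris. However, their proof stores colors in the digits of base-$n$ numbers and needs universal approximation to rebuild this encoding after every layer. We give a short proof that needs neither a digit encoding nor an approximation step. With weights depending on one real parameter, triangular attention computes the logarithmic derivative of its own softmax denominator. As a function of the parameter, the updated token therefore determines the next Weisfeiler--Leman color, and all but countably many parameter values keep different colors apart. The argument also yields more than the original theorem: one network with embedding dimension three, a single head, and affine feed-forward maps works for graphs of all sizes, with layer normalization included.
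\end{abstract}

\section{Introduction}
Message-passing graph neural networks (GNNs) can tell two graphs apart only if the $1$-dimensional Weisfeiler--Leman algorithm can \cite{Morris,Xu}. Stronger architectures are thus commonly measured against its $k$-dimensional versions (\kwl{k}). M\"uller et al.\ \cite{Mueller} placed the \emph{Edge Transformer} (ET) of Bergen et al.\ \cite{Bergen} in this hierarchy. They showed that it matches, layer by layer, the folklore $2$-dimensional algorithm (\fkwl{2}), and hence has \kwl{3} expressive power.

Most of their proof is spent on simulating the \fkwl{2}. For graphs with $n$ nodes, it represents each color by a power of $n^{-1}$ and keeps the $n^2$-th power of that number in a second channel. It then makes attention uniform, recovers multisets through two lemmas on digit expansions, and restores the encoding by universal approximation, tracking the errors along the way.

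In this work, we observe that no encoding has to be restored. As long as different colors are represented by different real numbers, the exponentials in the softmax separate the multisets on their own. Our contributions are as follows.
\begin{enumerate}
\item We prove the theorem of \cite{Mueller} from two lemmas of a few lines each and one explicit layer. Beyond calculus, the simulation uses only that a nonzero real-analytic function on $\Rb$ has isolated zeros.
\item We obtain a \emph{uniform} result at no extra cost. The same weights serve all graph sizes, whereas the weights in \cite{Mueller} depend on $n$.
\item We treat the full ET layer, including the layer normalization that the construction in \cite{Mueller} leaves out.
\end{enumerate}

\section{Related work}
Simulations of the \fkwl{2} typically keep the colors in a special form, such as the power sums of Maron et al.\ \cite{Maron}, the linearly independent vectors of Geerts \cite{Geerts}, or the digit expansions that M\"uller et al.\ \cite{Mueller} adapt from Grohe \cite{Grohe}. More recently, Yang \cite{Yang} lets sufficiently wide networks realize codes on a finite domain, and Guichaoua and Laine \cite{Strike} use a variant of triangular attention to encode counts of color pairs. One-hot codes make such counting transparent. However, their dimension grows with $n$, and an interpolation argument is still needed to turn the counts back into codes.

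A second line of work replaces codes by generic weights and analytic activation functions; see Amir et al.\ \cite{Amir} for GNNs and Hordan et al.\ \cite{Hordan} for the \fkwl{2}. The latter proof concerns the architecture of \cite{Maron} and still passes through the density of wide networks. We take from Bravo et al.\ \cite{Bravo} the device of choosing one parameter per layer outside a countable set, which they use for GNNs.

Finally, the separating power of softmax is known for standard attention. Kajitsuka and Sato \cite{Kajitsuka} exploit it through the Boltzmann operator. Closest to us, Furuya et al.\ \cite[Proposition~1 and Lemma~1]{Furuya} show that a head with a residual connection, viewed as a function of its weights, determines both the current token and the distribution of all tokens. Our Lemma~\ref{lem:softmax} is a one-parameter, finite version of this fact, which we prove directly. Stoll et al.\ \cite{Stoll} use the softmax exponentials and the Lindemann--Weierstrass theorem to simulate a distance-based Weisfeiler--Leman variant. Recovering counts from averages through a token that occurs only once is also a familiar device \cite{Weiss}. What we add is a triangular attention layer in which these ideas yield a complete \fkwl{2} step. The upper bound is the usual induction \cite{Morris,Xu}; see Yu et al.\ \cite{Floyd} for the same argument with a related form of attention.

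\section{Edge Transformers}\label{sec:et}
We recall the architecture as defined in \cite{Mueller}. A \emph{graph} $G=(V(G),E(G),\ell)$ is undirected and loop-free, with $V(G)=[n]\coloneqq\{1,\dots,n\}$ for some $n\geq1$ and node labels $\ell\colon V(G)\to\Nb$. In particular, there are only countably many graphs. Vectors are rows, $\odot$ is the entry-wise product, and $\oms\dots\cms$ denotes a multiset.

The ET holds a token $\vec X^{(t)}_{ij}\in\Rb^d$ for each node pair, also written $\vec X^{(t)}_G(i,j)$. Layer $t\geq1$ first normalizes, $\vec Y_{ij}\coloneqq\LN(\vec X^{(t-1)}_{ij})$, and then forms \emph{scores} and \emph{values}
\begin{equation*}
s_{ilj}\coloneqq\tfrac{1}{\sqrt d}\,\vec Y_{il}\vec W^Q\bigl(\vec Y_{lj}\vec W^K\bigr)^T,
\qquad
\vec V_{ilj}\coloneqq\vec Y_{il}\vec W^{V_1}\odot\vec Y_{lj}\vec W^{V_2},
\end{equation*}
with learnable $d\times d$ matrices. Its output is
\begin{equation}\label{eq:layer}
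\vec X^{(t)}_{ij}\coloneqq\FFN\Biggl(\vec X^{(t-1)}_{ij}+\frac{\sum_{l=1}^n e^{s_{ilj}}\,\vec V_{ilj}}{\sum_{l=1}^n e^{s_{ilj}}}\Biggr),
\end{equation}
where $\FFN$ is a feed-forward network. The fraction is called \emph{triangular attention}; with several heads, several such fractions are combined linearly. Layer normalization \cite{Ba} acts on a single token by
\begin{equation*}
\LN(\vec y)\coloneqq\vec\gamma\odot\frac{\vec y-\operatorname{mean}(\vec y)\vec 1}{\sqrt{\operatorname{var}(\vec y)+\epsilon}}+\vec\beta,
\end{equation*}
with learnable gain $\vec\gamma$ and bias $\vec\beta$ and a fixed $\epsilon\geq0$. Each layer has its own parameters.

\paragraph{Tokenization} The input tokens are $\vec X^{(0)}_{ij}\coloneqq\phi(\vec r_{ij})$, where $\phi$ is a neural network and
\begin{equation*}
\vec r_{ij}\coloneqq\begin{bmatrix}\vec E_{ij}&\vec F_i&\vec F_j\end{bmatrix}.
\end{equation*}
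Here, $\vec F_i$ is the image of $\ell(i)$ under an arbitrary fixed injection $\Nb\to\Rb^p$. The vector $\vec E_{ij}\in\Rb^q$ equals a learnable $\vec x_1$ on edges, a learnable $\vec x_2$ on the diagonal, and $\vec 0$ elsewhere. No positional or structural encodings are used. A \emph{parameterization} fixes the tokenization and the sequence of layers.

\paragraph{Feed-forward networks} Our construction only needs $\phi$ and $\FFN$ to be affine maps with one non-constant output coordinate. Two hidden units compute such a map exactly for both activations used in \cite{Mueller}, since ReLU and GELU satisfy $\sigma(y)-\sigma(-y)=y$.

\section{The expressivity of Edge Transformers}\label{sec:theory}
We first recall the algorithm to be simulated, and then state the theorem and the idea of the proof.

\paragraph{Folklore Weisfeiler--Leman} The \fkwl{2} colors the node pairs of a graph $G$. The initial color $C^G_0(i,j)$ records $\ell(i)$, $\ell(j)$, and whether $i$ and $j$ are equal, adjacent, or neither. For $t\geq1$,
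\begin{equation}\label{eq:fwl}
C^G_t(i,j)\coloneqq\Bigl(C^G_{t-1}(i,j),\ \oms\bigl(C^G_{t-1}(i,l),\,C^G_{t-1}(l,j)\bigr)\mid l\in V(G)\cms\Bigr).
\end{equation}
Colors are often renamed injectively after each round, which does not affect which of them are equal. The \fkwl{2} \emph{distinguishes} two graphs if their multisets of colors differ for some $t$. Likewise, an ET distinguishes them if their multisets of tokens differ for some $t$. The \fkwl{2} and the \kwl{3} distinguish exactly the same pairs of graphs \cite{CFI,Grohe}. As in \cite{Mueller}, this classical fact serves only to phrase the result in terms of the \kwl{3}.

\begin{theorem}\label{thm:main}
Two graphs are distinguished by some parameterization of the ET if and only if they are distinguished by the \kwl{3}. Moreover, one parameterization with $d=3$ and a single head distinguishes all such pairs, and its tokens after $t$ layers are equal exactly when the \fkwl{2} colors after $t$ rounds are equal.
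\end{theorem}

The first sentence is Theorem~1 of \cite{Mueller}. See Appendix~\ref{app:proofs} for the layer-wise statements of both directions and the complete proof.

The idea is as follows. Suppose that each token stores a number $x_{ij}$ that determines its color, and let $z_{ij}$ be this number after normalization. For a real parameter $\theta$, we use the scores $\theta z_{il}+\theta^2z_{lj}$. The softmax denominator
\begin{equation*}
Z(\theta)=\sum_{l=1}^n e^{\theta z_{il}+\theta^2z_{lj}}
\end{equation*}
is then a generating function for the multiset in \eqref{eq:fwl}, in which the two powers of $\theta$ keep the two positions apart. If each value is $\theta$ times the derivative of its score, the layer outputs
\begin{equation*}
x_{ij}+\theta\,Z'(\theta)/Z(\theta).
\end{equation*}
This function of $\theta$ reveals the old color at $\theta=0$, and the multiset upon integration. Different new colors thus give different analytic functions, and it remains to pick a point at which no two of them meet.

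\section{Limitations}
Like the original theorem, our result assumes exact real arithmetic. We give no lower bound on the distance between tokens of different colors, and no fixed precision can suffice for all $n$ in constant dimension. The proof also needs a countable set of labels, so it does not give one network for a continuum of node features. Lastly, it does not say which weights are found by training.

\section{Conclusion}
We gave a short proof that the Edge Transformer has \kwl{3} expressive power. The softmax in triangular attention separates the multisets of the \fkwl{2}, so the feed-forward network only has to add up three coordinates. This removes digit encodings, universal approximation, and error estimates from the argument, and with them the dependence of the weights on the graph size.

\appendix

\section{Proofs}\label{app:proofs}
We start with two lemmas. The first turns distinct functions into distinct numbers.

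\begin{lemma}\label{lem:generic}
Let $\mathcal F$ be a countable set of real-analytic functions on $\Rb$. For all but countably many $\theta\in\Rb$, the map $f\mapsto f(\theta)$ is injective on $\mathcal F$.
\end{lemma}
\begin{proof}
For each of the countably many pairs $f\neq g$ in $\mathcal F$, the zeros of $f-g$ are isolated, and hence countable.
\end{proof}

The second turns distinct multisets into distinct functions.

\begin{lemma}\label{lem:softmax}
For $x\in\Rb$ and a finite multiset $M$ over $\Rb^2$ in which some element occurs exactly once, let
\begin{equation*}
Z_M(\theta)\coloneqq\sum_{(a,b)\in M}e^{\theta a+\theta^2b}
\qquad\text{and}\qquad
f_{x,M}(\theta)\coloneqq x+\theta\,\frac{Z_M'(\theta)}{Z_M(\theta)}.
\end{equation*}
Then $f_{x,M}$ is real-analytic on $\Rb$, and the map $(x,M)\mapsto f_{x,M}$ is injective.
\end{lemma}
\begin{proof}
Analyticity holds because $Z_M>0$. Suppose that $f_{x,M}=f_{y,N}$. Setting $\theta=0$ gives $x=y$. Hence $(\log Z_M)'=(\log Z_N)'$, so $Z_M=cZ_N$ for a constant $c>0$. The functions $e^{\theta a+\theta^2b}$ are linearly independent, since in a nontrivial linear combination the term with the lexicographically largest $(b,a)$ dominates as $\theta\to\infty$. Thus the multiplicities in $M$ are $c$ times those in $N$. The least positive multiplicity is $1$ in both, so $c=1$ and $M=N$.
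\end{proof}

We can now prove the two directions of Theorem~\ref{thm:main}. Taking $G=H$ in them gives the two formal statements of M\"uller et al.\ \cite[Propositions~7 and~8]{Mueller}.

\begin{proposition}\label{prop:forward}
There is a parameterization of the ET with $d=3$, one head, and affine $\phi$ and $\FFN$ such that, for all $t\geq0$, all graphs $G$ and $H$, and all $\vec u\in V(G)^2$ and $\vec v\in V(H)^2$,
\begin{equation}\label{eq:forward}
\vec X^{(t)}_G(\vec u)=\vec X^{(t)}_H(\vec v)\quad\Longrightarrow\quad C^G_t(\vec u)=C^H_t(\vec v).
\end{equation}
\end{proposition}
\begin{proof}
We choose the parameters by induction on $t$. Every token will have the form $(x,1,-1)$.

\medskip\noindent\emph{Tokenization.} Take $\vec x_1$ and $\vec x_2$ distinct and nonzero, so that $\vec r_{ij}$ determines the initial color of $(i,j)$. Only countably many vectors $\vec r$ occur over all graphs. Lemma~\ref{lem:generic}, applied to the polynomials $\sum_kr_k\theta^k$, gives a number $\theta_0$ for which $\phi(\vec r)\coloneqq(\sum_kr_k\theta_0^k,\,1,\,-1)$ is injective on these vectors. This proves \eqref{eq:forward} for $t=0$.

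\medskip\noindent\emph{The layer.} Let $t\geq1$, fix the parameters chosen so far, and write $\vec X^{(t-1)}_{ij}=(x_{ij},1,-1)$. This token has mean $x_{ij}/3$ and variance $(2x_{ij}^2+6)/9$. With $\vec\gamma=(1,0,0)$ and $\vec\beta=(0,1,0)$, we therefore get
\begin{equation*}
\vec Y_{ij}=(z_{ij},1,0),\qquad z_{ij}\coloneqq\frac{2x_{ij}}{\sqrt{2x_{ij}^2+6+9\epsilon}}.
\end{equation*}
The number $z_{ij}$ is a strictly increasing function of $x_{ij}$. By induction, it determines the color of $(i,j)$ in round $t-1$, across all graphs. For $\theta\in\Rb$, let $\vec W^K=\vec W^{V_2}$ swap the first two coordinates, and set
\begin{equation*}
\vec W^Q=\sqrt3\,\diag(\theta,\theta^2,0),\qquad
\vec W^{V_1}=\diag(\theta,2\theta^2,0),\qquad
\FFN(\vec y)=(y_1+y_2+y_3,\,1,\,-1).
\end{equation*}
Then
\begin{equation*}
s_{ilj}=\theta z_{il}+\theta^2z_{lj}
\qquad\text{and}\qquad
\vec V_{ilj}=(\theta z_{il},\,2\theta^2z_{lj},\,0).
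\end{equation*}
The coordinates of $\vec V_{ilj}$ add up to $\theta\frac{\mathrm d}{\mathrm d\theta}s_{ilj}$, so \eqref{eq:layer} becomes
\begin{equation*}
\vec X^{(t)}_{ij}=\bigl(f_{x_{ij},M_{ij}}(\theta),\,1,\,-1\bigr),
\qquad M_{ij}\coloneqq\oms(z_{il},z_{lj})\mid l\in V(G)\cms.
\end{equation*}
Here, $(z_{ii},z_{ij})$ occurs exactly once in $M_{ij}$, because $(i,l)$ has the color of $(i,i)$ only for $l=i$.

\medskip\noindent\emph{The choice of $\theta$.} Only countably many pairs $(x_{ij},M_{ij})$ occur over all graphs. By Lemmas~\ref{lem:generic} and~\ref{lem:softmax}, we can fix $\theta=\theta_t$ so that $(x,M)\mapsto f_{x,M}(\theta_t)$ is injective on them. The token $\vec X^{(t)}_{ij}$ then determines $x_{ij}$ and $M_{ij}$. By induction, these determine the two components of \eqref{eq:fwl}, which proves \eqref{eq:forward}.
\end{proof}

The converse holds for every embedding dimension and any number of heads.

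\begin{proposition}\label{prop:backward}
For every parameterization of the ET, all $t\geq0$, all graphs $G$ and $H$, and all $\vec u\in V(G)^2$ and $\vec v\in V(H)^2$,
\begin{equation*}
C^G_t(\vec u)=C^H_t(\vec v)\quad\Longrightarrow\quad\vec X^{(t)}_G(\vec u)=\vec X^{(t)}_H(\vec v).
\end{equation*}
\end{proposition}
\begin{proof}
The initial color of $(i,j)$ determines $\vec r_{ij}$, and hence $\vec X^{(0)}_{ij}$. Let $t\geq1$. Since $\LN$ acts on each token separately, the $l$-th summands in \eqref{eq:layer} depend, in every head, only on the pair $(\vec X^{(t-1)}_{il},\vec X^{(t-1)}_{lj})$. So $\vec X^{(t)}_{ij}$ is a function of $\vec X^{(t-1)}_{ij}$ and the multiset of these pairs. By induction, the color \eqref{eq:fwl} determines both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:backward}, equal multisets of colors give equal multisets of tokens under every parameterization. Under the parameterization of Proposition~\ref{prop:forward}, tokens are equal exactly when colors are, so the converse holds as well. Hence the ET distinguishes the same graphs as the \fkwl{2}, and thus as the \kwl{3}.
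\end{proof}

\paragraph{Embedding dimension two} The construction in \cite{Mueller} has $d=2$ and omits $\LN$. Our third coordinate is there only to cover $\LN$ with $\epsilon=0$. Otherwise, delete it, replace $\sqrt3$ by $\sqrt2$, and use tokens $(x,1)$ with $\FFN(\vec y)=(y_1+y_2-1,\,1)$. Then $\vec Y=(z,1)$, where $z=x$ if $\LN$ is omitted and $z=(x-1)/\sqrt{(x-1)^2+4\epsilon}$ if $\epsilon>0$. Both are strictly increasing in $x$, so the same proof gives Proposition~\ref{prop:forward} with $d=2$.

\end{document}
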